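# Exact Solution of Optimal Transport with a Dirichlet Marginal and Its Application to Population Wasserstein Barycenters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic gradient for the population Wasserstein barycenter is the dual solution of a transport problem with a random marginal. We ask whether it can be sampled without solving that problem, and show that it can when the marginal is Dirichlet with integer parameters. For every cost, regularization and second marginal, the Sinkhorn scaling vector is distributed as the squared moduli of the null vector of a complex Gaussian matrix. The expected transport cost is an expected log-determinant. Without regularization, it equals the expected cost of a random assignment problem.

This gives an unbiased gradient oracle that costs one linear system, and we characterize the populations admitting such an oracle. It also gives an identity between Gaussian determinants and Gumbel-perturbed matchings, an exact formula for the expected matching number of a random bipartite graph, and the exact coverage law of tolerance regions built from optimal transport ranks.

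## 1 Introduction

We study the problem

$$\min_{p\in S_n(1)}\mathbb E_{q\sim\mathbb P}\,\mathcal W_\mu(p,q),\qquad \mathcal W_\mu(p,q)=\min_{\pi\in\Pi(p,q)}\sum_{i,j=1}^n\big(C_{ij}\pi_{ij}+\mu\pi_{ij}\ln\pi_{ij}\big).\tag{1}$$

Here $S_n(1)$ is the probability simplex, $\Pi(p,q)$ is the set of couplings, $C\ge0$ is a cost matrix, and $\mathbb P$ is a law on $S_n(1)$. The minimizer $p_\mu^*$ is the population barycenter.

Gorbunov, Dvinskikh and Gasnikov [1], following [2], use (1) to compare stochastic approximation (SA) with decentralized sample average approximation (SAA). Their SA method draws $q$ and approximates $\nabla_p\mathcal W_\mu(p,q)$ by Sinkhorn-type iterations. This oracle is biased. Its cost contains either $\exp(\|C\|_\infty/\mu)$ or $\gamma^{-1/2}$, where $\gamma$ is an eigenvalue of the dual Hessian for which they have only exponentially small lower bounds. This is a main reason why they prefer SAA.

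However, SA only needs a vector with the *distribution* of the gradient. It does not need the gradient at a prescribed $q$. We therefore ask:

> What is the law of the dual solution when $q$ is random, and can it be sampled without solving a transport problem?

For a prescribed generic $q$, the entropic plan has algebraic degree $\binom{2n-2}{n-1}$ [3]. For a Dirichlet $q$, we show that its law is generated by a system of linear equations.

### 1.1 Contributions

- **Exact law of the entropic solution.** For $q$ uniform on the simplex, we express the dual solution through a Gaussian null vector, and the expected cost through a Gaussian determinant (Theorem 4.1). The cost and the other marginal are arbitrary. Repeating columns gives all Dirichlet laws with integer parameters.
- **Exact law without regularization.** Putting uniform random weights on $N$ target points gives the same expected cost as keeping equal weights and replacing the source measure by $N$ independent samples (Theorem 5.1).
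- **Finite-size formulas for matchings and ranks.** Section 6 derives consequences for determinants with any variance profile, assignment problems with i.i.d. rows, and multivariate tolerance regions.
- **SA with an exact oracle.** For mixtures of integer Dirichlet laws, we solve (1) with no inner iterations, no bias, and no dependence on $\gamma$ (Theorem 8.1). Among populations with a density, no others admit an oracle of this type (Theorem 8.2).

### 1.2 Outline of the Paper

Section 2 fixes notation and Section 3 reviews earlier work. Sections 4 and 5 contain the main theorems. Section 6 applies them to random matchings and ranks, and Section 7 discusses their scope. Section 8 returns to (1). The longer proofs are in the appendix.

## 2 Notation and Definitions

We write $h(q)=\sum_jq_j\ln q_j$ and $H_N=\sum_{k\le N}1/k$, and denote Euler's constant by $\gamma_E$. A standard complex Gaussian has density $\pi^{-1}e^{-|\xi|^2}$. A standard Gumbel variable has distribution function $\exp(-e^{-t})$.

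We allow a general first marginal. Let $p$ be a probability measure on a space $\mathcal X$ of *rows*, and let $X\sim p$. There are $N\ge2$ *columns*, with a measurable cost $c:\mathcal X\to\mathbb R^N$ such that $\mathbb E\|c(X)\|_\infty<\infty$. For $\mu\ge0$ and $q\in S_N(1)$, define

$$U_\mu(p,q)=\inf_{a}\ \mathbb E\big[\langle c(X),a(X)\rangle+\mu h(a(X))\big]-\mu h(q),\tag{2}$$

where $a:\mathcal X\to S_N(1)$ ranges over measurable maps with $\mathbb Ea(X)=q$. The coefficient of $\mu$ is the mutual information between the row and the column, so it lies in $[0,\ln N]$. In the setting of (1),

$$\mathcal W_\mu(p,q)=U_\mu(p,q)+\mu h(p)+\mu h(q).$$

For $v\in\mathbb R^N$ put

$$\varphi_\mu(v,x)=\mu\ln\sum_je^{(v_j-c_j(x))/\mu},\qquad \varphi_0(v,x)=\max_j\,(v_j-c_j(x)),$$

and $\varphi_\mu(v)=\mathbb E\varphi_\mu(v,X)$. For $\mu>0$, the gradient $a(v,x)=\nabla_v\varphi_\mu(v,x)$ is a probability vector.

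**Lemma 2.1.** *For $\mu\ge0$ and $q\in S_N(1)$ with positive coordinates,*

$$U_\mu(p,q)=\sup_v\{\langle v,q\rangle-\varphi_\mu(v)\}-\mu h(q).\tag{3}$$

*For $\mu>0$, the map $\nabla\varphi_\mu$ is a diffeomorphism from $\{v:v_N=0\}$ onto the relative interior of $S_N(1)$. Its inverse $v(q)$ attains the supremum.*

This standard lemma is proved in Appendix B. The vector $e^{v(q)/\mu}$ is Sinkhorn's column scaling. Up to a common additive constant, the $i$-th coordinate of $\nabla_p\mathcal W_\mu(p,q)$ is $\mu\ln p_i-\varphi_\mu(v(q),i)$.

## 3 Known Results for Transport with Random Marginals

For general costs, the distributional results that we know of are limit theorems as the fluctuations of the marginals vanish [4, 5]. Exact expectations are known on the line [6], where the optimal plan is explicit. For random assignment, Parisi's formula gives the exact mean for independent exponential costs [7, 8]. Other independent costs and sparse graphs have been treated in the large-size limit [9, 10]. See [11] for recent asymptotic connections between random permutations and entropic transport.

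Our proof uses the density of zeros of a complex Gaussian system, computed as in Edelman and Kostlan [12] and Malajovich and Rojas [13]. The latter relate this density to the moment map. Our additional step is to draw the variances of each equation independently from $p$, which turns the moment map into the marginal map $\nabla\varphi_\mu$ of the transport problem.

For finite $\mathcal X$ and generic costs, Theorem 5.1 has a combinatorial relative in Postnikov's description of the degree vectors in triangulations of a product of simplices [14]. We also use Barvinok's determinant estimate [15] and the classical link between Gumbel noise and entropy, see [16]. To our knowledge, the identities in Theorems 4.1 and 5.1 are new.

## 4 Transport with a Dirichlet Marginal: Entropic Case

Let $X_1,\dots,X_N$ be independent with law $p$. Let $\Xi=(\xi_{kj})$ be an independent $N\times N$ matrix of i.i.d. standard complex Gaussians. For $\mu>0$ define

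$$G_{kj}=\xi_{kj}\exp\Big(-\frac{c_j(X_k)}{2\mu}\Big).\tag{4}$$

Let $z\in\mathbb C^N$ be the vector of cofactors of the last row of $G$. It depends only on the first $N-1$ rows. Almost surely it spans their kernel and has no zero coordinate.

**Theorem 4.1.** *Let $\mu>0$, and let $q$ be uniform on $S_N(1)$.*

*(a) Put $\hat v_j=\mu\ln|z_j/z_N|^2$. Then $\nabla\varphi_\mu(\hat v)$ is uniform on $S_N(1)$. Equivalently, $\hat v$ has the law of $v(q)$.*

*(b) The expected cost is*

$$\mathbb E\,U_\mu(p,q)=-\frac\mu N\,\mathbb E\ln\frac{|\det G|^2}{|\det\Xi|^2}.\tag{5}$$

*Proof of (a).* Put $d=N-1$ and $K_{kj}=e^{-c_j(X_k)/\mu}$. First condition on $X_1,\dots,X_d$.

Write the first $d$ rows of $G$ as $(B\ \ b)$, with $B$ square. Then $z/z_N=(-B^{-1}b,\,1)$. Let $f_B$ and $f_b$ be the densities of the independent variables $B$ and $b$. The density of $-B^{-1}b$ at $\zeta\in\mathbb C^d$ is

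$$f(\zeta)=\int|\det B|^2f_b(-B\zeta)f_B(B)\,dB .$$

Fix $\zeta$ with nonzero coordinates. Set $\zeta_N=1$, $u_j=\ln|\zeta_j|^2$ and $v=\mu u$. The vector $Y=B\zeta+b$ has independent complex Gaussian coordinates with variances $s_k=\sum_{j\le N}K_{kj}|\zeta_j|^2$. The product $f_b(-B\zeta)f_B(B)$ is the joint density of $(B,Y)$ at $(B,0)$. Hence

$$f(\zeta)=\prod_{k\le d}\frac1{\pi s_k}\cdot\mathbb E\big[\,|\det B|^2\mid Y=0\,\big].$$

Consider the rescaled entries $\eta_{kj}=G_{kj}\zeta_j/\sqrt{s_k}$. They are independent, with variances $a_{kj}=a_j(v,X_k)$, and $\sum_ja_{kj}=1$. The condition $Y=0$ says that each row of $\eta$ sums to zero. By Gaussian regression, the conditioned matrix has the law of

$$r_{kj}=\eta_{kj}-a_{kj}\sum_{l\le N}\eta_{kl}.$$

Its rows are independent, and $\mathbb E[r_{kj}\overline{r_{kl}}]=a_{kj}\delta_{jl}-a_{kj}a_{kl}$. With $R=(r_{kj})_{k,j\le d}$, the factors $s_k$ cancel:

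$$f(\zeta)=\frac{\mathbb E|\det R|^2}{\pi^d\prod_{j\le d}|\zeta_j|^2}.$$

This does not depend on the phases $\theta_j$ of $\zeta_j$, and the area element in $\zeta_j$ is $\frac12|\zeta_j|^2du_j\,d\theta_j$. So the conditional density of $(\hat v_j/\mu)_{j\le d}$ at $u$ is $\mathbb E|\det R|^2$.

Now average over $X_1,\dots,X_d$. The rows of $R$ become i.i.d., with second-moment matrix

$$J_{jl}=\mathbb E\big[a_j(v,X)\delta_{jl}-a_j(v,X)a_l(v,X)\big],\qquad j,l\le d.$$

Expanding the determinant and its conjugate over permutations gives the unconditional density

$$\sum_{\sigma,\tau}\operatorname{sgn}\sigma\,\operatorname{sgn}\tau\prod_{k\le d}J_{\sigma(k)\tau(k)}=d!\,\det J .$$

Finally, $J$ is the Jacobian of the map from $(u_1,\dots,u_d)$ to the first $d$ coordinates of $\nabla\varphi_\mu(\mu u)$. By Lemma 2.1 and a change of variables, these coordinates have constant density $d!$ on the simplex. ∎

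Part (b) is proved in Appendix C by interpolating in $p$.

## 5 Transport with a Dirichlet Marginal: Unregularized Case

Let

$$A=\min_\sigma\sum_{k=1}^Nc_{\sigma(k)}(X_k)$$

be the optimal assignment cost. Let $A_j$ be the least cost of assigning $X_1,\dots,X_{N-1}$ bijectively to the columns other than $j$. Define the cells

$$L_j=\{x\in\mathcal X:\ c_j(x)+A_j<c_l(x)+A_l\ \text{ for all }l\ne j\}.$$

Thus $x\in L_j$ exactly when every optimal assignment of $X_1,\dots,X_{N-1},x$ sends $x$ to column $j$.

**Theorem 5.1.** *(a) For $q$ uniform on $S_N(1)$,*

$$\mathbb E\,U_0(p,q)=\frac1N\,\mathbb EA.\tag{6}$$

*(b) If $c_j(X)-c_l(X)$ has no atoms whenever $j\neq l$, then $(p(L_1),\dots,p(L_N))$ is uniform on $S_N(1)$.*

*Proof.* Use the same $X_k$ and $\Xi$ for all $\mu>0$. For $K_{kj}=e^{-c_j(X_k)/\mu}$ we have $0\le\mu\ln\operatorname{per}K+A\le\mu\ln N!$. Lemma B.1 therefore gives

$$\mathbb E\big|\,\mu\ln|\det G|^2+A\,\big|\le\mu\,(2+\gamma_EN+\ln N!).\tag{7}$$

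Since $0\le U_\mu-U_0\le\mu\ln N$, letting $\mu\to0$ in (5) proves (a).

Applied to the minors, (7) shows that $\mu\ln|z_j|^2\to-A_j$ in $L^1$. Pass to a sequence $\mu\to0$ along which this holds almost surely for all $j$. Then $a(\hat v,x)$ tends to the $j$-th coordinate vector for every $x\in L_j$. By the assumption in (b), the cells cover $p$-almost all of $\mathcal X$. Dominated convergence gives

$$\nabla\varphi_\mu(\hat v)\to(p(L_1),\dots,p(L_N))\quad\text{almost surely.}$$

The left side is uniform for every $\mu$ by Theorem 4.1(a). ∎

For example, take two points, the cost $C_{ij}=\mathbf 1[i\ne j]$ and $p=(s,1-s)$. Then (6) reads $\mathbb E|s-q_1|=\mathbb E|\tfrac12\mathrm{Bin}(2,s)-\tfrac12|$, and both sides equal $s^2-s+\frac12$.

## 6 Applications to Random Matchings and Multivariate Ranks

### 6.1 Determinants and Perturbed Matchings

Comparing the two theorems gives a statement about a fixed matrix.

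**Corollary 6.1.** *Let $K$ be an $N\times N$ matrix with positive entries, and let $\Gamma_{kj}$ be i.i.d. standard Gumbel variables. Then*

$$\mathbb E\max_\sigma\sum_k\big(\ln K_{k\sigma(k)}+\Gamma_{k\sigma(k)}\big)=\mathbb E\ln\Big|\det\big(\sqrt{K_{kj}}\,\xi_{kj}\big)\Big|^2+2\gamma_EN.\tag{8}$$

*In particular, the expected maximum assignment with i.i.d. standard Gumbel weights is $N(H_N-1+\gamma_E)$.*

*Proof.* Take $\mathcal X=\{1,\dots,N\}$, $c_j(i)=-\ln K_{ij}$, $\mu=1$, and any $p$. Let $\tilde p$ be the law of the row $(X,\Gamma)$ with cost $c(X)-\Gamma$, where $\Gamma$ is an independent vector of standard Gumbels. By (3) and Fact A.3,

$$U_0(\tilde p,q)=U_1(p,q)+h(q)-\gamma_E.$$

Let $D(i_1,\dots,i_N)$ be the left side of (8) minus the right side, for the matrix made of rows $i_1,\dots,i_N$ of $K$. Average the last display over uniform $q$, and use (5), (6) and Facts A.1–A.2. This gives

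$$\sum_{i_1,\dots,i_N}D(i_1,\dots,i_N)\,p_{i_1}\cdots p_{i_N}=N(H_N-1)+\gamma_EN-N(H_N-1-\gamma_E)-2\gamma_EN=0 .$$

A homogeneous polynomial that vanishes on the simplex is zero. Since $D$ is symmetric, the coefficient of $p_1\cdots p_N$ is $N!\,D(1,\dots,N)$, which proves (8). The last claim is the case $K_{kj}\equiv1$. ∎

Thus the logarithm of Barvinok's complex estimator of the permanent [15] and the perturbation bound of Hazan and Jaakkola [17] have the same mean, up to an explicit constant.

### 6.2 Assignment Problems with Independent Rows

Formula (6) allows arbitrary dependence within a row.

**Corollary 6.2.** *Consider a bipartite graph with $N$ vertices on each side. Suppose the neighbourhoods of the left vertices are independent copies of a random set $X\subseteq\{1,\dots,N\}$. With $q$ uniform on $S_N(1)$, the maximum matching size $\nu$ satisfies*

$$\mathbb E\nu=N\,\mathbb E\min_{S\subseteq\{1,\dots,N\}}\Big\{\sum_{j\in S}q_j+\Pr(X\not\subseteq S)\Big\}.$$

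*Proof.* Take $c_j(x)=\mathbf 1[j\notin x]$, so that $A=N-\nu$. Then $1-U_0(p,q)$ is the maximum flow through the pairs $j\in x$, with row capacities $p(x)$ and column capacities $q_j$. A cut that removes exactly the columns in $S$ must remove every row $x\not\subseteq S$. Apply the max-flow min-cut theorem and (6). ∎

For independent edges of probability $\theta$, the minimum is $\min_{0\le s\le N}\{Q_s+1-(1-\theta)^{N-s}\}$, where $Q_s$ is the sum of the $s$ smallest coordinates of $q$.

For exchangeable columns, a single deterministic transport problem gives the mean with an explicit error.

**Corollary 6.3.** *Suppose $c(X)$ has exchangeable coordinates in $[0,1]$. Put $q_j^\circ=\frac1N\sum_{k=j}^N\frac1k$. Then*

$$0\le\mathbb EA-N\,U_0(p,q^\circ)\le\sqrt{2N}.$$

*Proof.* The function $U_0(p,\cdot)$ is symmetric and convex. It is $\frac12$-Lipschitz in $\ell_1$, since rerouting a unit of mass costs at most one. By Fact A.2, the decreasing rearrangement $q^\downarrow$ has mean $q^\circ$, and $\operatorname{Var}q_j^\downarrow\le2/(jN^2)$. Hence $\mathbb E\|q^\downarrow-q^\circ\|_1\le2\sqrt{2/N}$. In (6), Jensen's inequality gives the lower bound and the Lipschitz property gives the upper bound. ∎

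As a check, Appendix E recovers Parisi's formula from (6).

### 6.3 Tolerance Regions

On the line, $N-1$ observations from a continuous law cut out $N$ intervals whose masses are uniform on the simplex [18]. Tukey [19] obtained multivariate blocks with this property by successive one-dimensional cuts. Optimal transport ranks [20] instead match the sample to fixed reference points. Ndiaye [21] uses the resulting polyhedral cells for conformal prediction, with coverage guaranteed on average over the sample. We obtain the whole distribution of the coverage.

**Corollary 6.4.** *Let $p$ be a law on $\mathbb R^d$ that has a finite first moment and vanishes on hyperplanes. Fix distinct points $y_1,\dots,y_N$ and a set $I$ of $k$ indices, $0<k<N$. Let $\mathcal R$ be the set of $x$ that are sent into $\{y_j:j\in I\}$ by the least-squares assignment of $X_1,\dots,X_{N-1},x$ to $y_1,\dots,y_N$. Then*

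$$p(\mathcal R)\sim\mathrm{Beta}(k,N-k).$$

*Proof.* Apply Theorem 5.1(b) to the equivalent cost $c_j(x)=-\langle x,y_j\rangle$. Up to a $p$-null set, $\mathcal R=\bigcup_{j\in I}L_j$. ∎

## 7 Discussion

Theorem 4.1 samples a marginal together with its solution. It does not solve the transport problem for a prescribed marginal. For that task one needs iterative methods, such as Sinkhorn's algorithm with regularization scheduling [22] or the almost-linear-time solver of [23]. The latter has a smaller exponent in the dimension than Gaussian elimination. Our sampler differs in being exact, with an operation count independent of the cost and the regularization.

Operations are counted in real arithmetic, with exponentials, logarithms and random draws at unit cost. For small $\mu$, the entries of (4) have very different magnitudes. One can avoid this by applying Theorem 5.1(b) to the costs $c(X)-\mu\Gamma$. By Fact A.3, the cell masses are then $\nabla\varphi_\mu((-A_j)_j)$. So $(A_N-A_j)_j$ is a second exact sample of $v(q)$.

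### 7.1 Possible Extensions

- Non-integer Dirichlet parameters are excluded by Theorem 8.2 when the number of sampled rows is fixed. A random number of rows might suffice.
- With several random marginals, the linear system becomes multilinear. We do not know whether this yields an efficient sampler.

## 8 Application to Population Wasserstein Barycenters

### 8.1 Dirichlet Populations

We call $\mathbb P$ a *Dirichlet population of order $N$* if it is the law of $\sum_{l=1}^ND_le_{y_l}$. Here $e_j$ are the coordinate vectors, $y\in\{1,\dots,n\}^N$ is a random list that we can sample, and $D$ is independent of $y$ and uniform on $S_N(1)$.

These laws are the mixtures of Dirichlet distributions with nonnegative integer parameters summing to $N$. They include the uniform law, with $N=n$. They also include the Bayesian bootstrap [24] of any population of histograms with $N$ counts.

### 8.2 SA with an Exact Oracle

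**Algorithm 1.** Set $\bar g^0=0$ and $p^1=(1/n,\dots,1/n)$. For $t=1,\dots,T$:

1. Draw a list $y$. Independently, draw $X_1,\dots,X_{N-1}$ i.i.d. from $p^t$.
2. With fresh Gaussians, find a nonzero null vector $z$ of the $(N-1)\times N$ matrix $\big(\xi_{kl}\,e^{-C_{X_ky_l}/(2\mu)}\big)$.
3. Set $g^t_i=-\mu\ln\sum_le^{-C_{iy_l}/\mu}|z_l|^2$ for $i=1,\dots,n$.
4. Set $\bar g^t=\frac{t-1}{t+1}\bar g^{t-1}+\frac2{t+1}g^t$, and let $p^{t+1}\in S_n(1)$ be proportional to $\exp(-\bar g^t/\mu)$.

Step 4 is a weighted form of regularized dual averaging [25]. Steps 1–3 replace the inner solver.

**Theorem 8.1.** *Let $\mu>0$, $\Lambda=\|C\|_\infty/\mu$ and $\beta\in(0,1)$. For a Dirichlet population of order $N$, with probability at least $1-\beta$,*

$$\|p^{T+1}-p_\mu^*\|_1^2\le\frac{\Lambda^2\,(4+\ln(1/\beta))}{T+1}.$$

*Each iteration takes $O(N^3+nN)$ operations.*

| Approach | Population | Operations for $\Vert p-p^*_\mu\Vert_2\le\varepsilon$ |
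|---|---|---|
| SA [1] | any | $\tilde O\Big(\frac{n^3\Lambda^2}{\varepsilon^2}\min\Big\{e^\Lambda(1+\Lambda),\sqrt{\frac{n}{\gamma\mu^3\varepsilon^4}}\Big\}\Big)$ |
| SAA on a star, $\varepsilon\le\sqrt\beta$ [1] | any | $\tilde O\Big(\frac{n^3\Lambda^2}{\sqrt\beta\,\varepsilon^2}\Big)$ on each of $\tilde\Omega\Big(\frac{n\Lambda^2}{\beta\varepsilon^2}\Big)$ machines |
| Algorithm 1 | Dirichlet of order $O(n)$ | $O\Big(\frac{n^3\Lambda^2\ln(e/\beta)}{\varepsilon^2}\Big)$ on one machine |

*Table 1: Complexity bounds for problem (1).*

For these populations, the bound for one machine is no larger than the SAA bound of [1] for each machine. One factor of $n$ in this comparison comes from the standard entropic geometry of step 4.

### 8.3 Necessity of the Dirichlet Assumption

Our oracle uses $p$ only through $N-1$ independent draws. This property determines the class of populations.

**Theorem 8.2.** *Let $\mu>0$, and let $\mathbb P$ have a density on $S_n(1)$. The following are equivalent.*

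1. *For every finite $\mathcal X$ and every cost $c:\mathcal X\to\mathbb R^n$, there is a randomized map $\mathcal X^{N-1}\to\mathbb R^n$ with this property: for every $p$, its output $v$ on $N-1$ independent draws from $p$ satisfies $\nabla\varphi_\mu(v)\sim\mathbb P$.*
2. *$\mathbb P$ is a mixture of Dirichlet laws with positive integer parameters summing to $N$.*

Both theorems are proved in Appendix D.

## A Basic Facts

**Fact A.1.** A standard complex Gaussian satisfies $\mathbb E\ln|\xi|^2=-\gamma_E$. By Gram–Schmidt, $|\det\Xi|^2$ is a product of independent Gamma variables with shapes $1,\dots,N$. Hence $\mathbb E\ln|\det\Xi|^2=N(H_N-1-\gamma_E)$.

**Fact A.2.** Let $q$ be uniform on $S_N(1)$. Then $\mathbb Eh(q)=1-H_N$ and $\operatorname{Var}\langle b,q\rangle\le\|b\|_2^2/N^2$. The sums of $q$ over the blocks of a partition are Dirichlet, with the block sizes as parameters. The decreasing rearrangement is $q_j^\downarrow=\sum_{k\ge j}m_k/k$, where $m$ is uniform on $S_N(1)$.

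**Fact A.3.** For i.i.d. standard Gumbels, $\mathbb E\max_j(u_j+\Gamma_j)=\ln\sum_je^{u_j}+\gamma_E$.

## B Auxiliary Results

*Proof of Lemma 2.1.* Let $\mu>0$. The first and second derivatives of $\varphi_\mu(\cdot,x)$ are continuous and uniformly bounded, so we may differentiate under the expectation:

$$\mu\nabla^2\varphi_\mu(v)=\mathbb E\big[\operatorname{diag}a(v,X)-a(v,X)a(v,X)^\top\big].$$

This form is positive definite on $\{v_N=0\}$, since all coordinates of $a(v,X)$ are positive.

Also $\varphi_\mu(v)\ge\max_jv_j-\mathbb E\|c(X)\|_\infty$. So for positive $q$, the function $\varphi_\mu(v)-\langle v,q\rangle$ is coercive on $\{v_N=0\}$. Its unique minimizer there solves $\nabla\varphi_\mu(v)=q$. The inverse function theorem gives the diffeomorphism.

Gibbs' inequality states that $\langle c(x),a\rangle+\mu h(a)\ge\langle v,a\rangle-\varphi_\mu(v,x)$, with equality at $a=a(v,x)$. Taking expectations proves (3). As $\mu\to0$, both sides of (3) change by $O(\mu\ln N)$, which gives the case $\mu=0$. ∎

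**Lemma B.1** (see [15]). *Let $K$ be a positive $N\times N$ matrix, $N\ge1$, and let*

$$Z=\frac{\big|\det(\sqrt{K_{kj}}\,\xi_{kj})\big|^2}{\operatorname{per}K}.$$

*Then $\mathbb E\ln Z\ge-\gamma_EN$ and $\mathbb E|\ln Z|\le2+\gamma_EN$.*

*Proof.* Expanding the determinant gives $\mathbb EZ=1$, so $\mathbb E(\ln Z)_+\le1$. It remains to prove the first inequality.

Given the cofactors $z_j$ of the last row, the determinant is complex Gaussian with variance $\sum_jK_{Nj}|z_j|^2$. By Fact A.1 and the convexity of log-sum-exp,

$$\mathbb E\ln|\det|^2=\mathbb E\ln\sum_jK_{Nj}|z_j|^2-\gamma_E\ \ge\ \ln\sum_jK_{Nj}\,e^{\mathbb E\ln|z_j|^2}-\gamma_E .$$

Induction on $N$ and the row expansion of the permanent finish the proof. ∎

## C Missing Proof from Section 4

*Proof of Theorem 4.1(b).* By Lemma B.1 and the integrability of the cost, $\ln|\det G|^2$ is integrable.

Adjoin to $\mathcal X$ a row $o$ with $c(o)=0$, and put $p_t=tp+(1-t)\delta_o$. At $t=0$ both sides of (5) vanish. Define

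$$\Delta(v)=\int\varphi_\mu(v,x)\,p(dx)-\varphi_\mu(v,o).$$

This function is bounded by $\mathbb E\|c(X)\|_\infty$ in absolute value. It is unchanged when a constant is added to all coordinates of $v$.

Let $v_t(q)$ be the dual solution for $(p_t,q)$. By (3), the function $t\mapsto U_\mu(p_t,q)$ is a supremum of affine functions with slopes $-\Delta(v)$. It is therefore convex and Lipschitz, with subgradient $-\Delta(v_t(q))$. Hence

$$\mathbb E\,U_\mu(p,q)=-\int_0^1\mathbb E\,\Delta(v_t(q))\,dt.\tag{9}$$

Next let $\Psi(t)=\mu\,\mathbb E\ln|\det G|^2$, with the rows drawn from $p_t$. This is a polynomial in $t$. By symmetry in the rows, $\Psi'(t)/N$ is the expectation with $X_N\sim p$ minus the expectation with $X_N=o$, the other rows being drawn from $p_t$.

Given the first $N-1$ rows and $X_N=x$, the determinant is complex Gaussian with variance $\sum_je^{-c_j(x)/\mu}|z_j|^2$. So the conditional mean of $\mu\ln|\det G|^2$ is

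$$\varphi_\mu(\hat v,x)+\mu\ln|z_N|^2-\mu\gamma_E .$$

The last two terms cancel in the difference. Theorem 4.1(a), applied to $p_t$, gives

$$\Psi'(t)=N\,\mathbb E\Delta(\hat v)=N\,\mathbb E\Delta(v_t(q)).$$

Since $\Psi(0)=\mu\,\mathbb E\ln|\det\Xi|^2$, comparison with (9) proves (5). ∎

## D Missing Proofs from Section 8

### D.1 Proof of Theorem 8.1

The case $C=0$ is trivial, so let $M=\|C\|_\infty>0$. Up to a constant, the objective of (1) is

$$F(p)=\mathbb E\,U_\mu(p,q)+\mu h(p).$$

Fix a list $y$ and consider $N$ columns with costs $c_l(i)=C_{iy_l}$. Merging identical columns cannot increase mutual information, and splitting a column in fixed proportions preserves it. So $U_\mu(p,\sum_lD_le_{y_l})$ equals the value $U_\mu(p,D)$ of this $N$-column problem.

By (3), that value is convex in $p$, with subgradient $(-\varphi_\mu(v(D),i))_i$. By Theorem 4.1(a), given the past and $y$, the vector $g^t$ has the law of this subgradient at $p^t$, modulo constant vectors. The coordinates of $g^t$ differ from each other by at most $M$.

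Put

$$\ell_t(p)=\langle g^t,p\rangle+\mu h(p),\qquad Z_t=\ell_t(p^t)-\ell_t(p_\mu^*),\qquad r_t=\|p^t-p^*_\mu\|_1.$$

Since $h$ is $1$-strongly convex in $\ell_1$,

$$\mathbb E[Z_t\mid\text{past}]\ge F(p^t)-F(p_\mu^*)\ge\mu r_t^2/2 .$$

Given the past, $Z_t$ lies in an interval of length $Mr_t$. With $\theta=4\mu/(TM^2)$, Hoeffding's lemma gives $\mathbb E[e^{-\theta tZ_t}\mid\text{past}]\le1$ for $t\le T$. By Markov's inequality, with probability at least $1-\beta$,

$$-\sum_{t\le T}tZ_t\le\frac{TM^2}{4\mu}\ln\frac1\beta.\tag{10}$$

Let $B_t=t(t+1)/2$ and $\Phi_t=\min_p\sum_{s\le t}s\,\ell_s(p)$. By step 4 of the algorithm,

$$\sum_{s\le t}s\,\ell_s(p)=\Phi_t+\mu B_t\,\mathrm{KL}(p\,\|\,p^{t+1}),\tag{11}$$

$$\ell_t(p)-\ell_t(p^t)=\langle g^t-\bar g^{t-1},p-p^t\rangle+\mu\,\mathrm{KL}(p\,\|\,p^t).$$

The inner product is at least $-M\|p-p^t\|_1$. Use (11) at $t-1$ together with Pinsker's inequality:

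$$\Phi_t-\Phi_{t-1}-t\,\ell_t(p^t)\ \ge\ \min_{r\ge0}\Big\{-tMr+\frac{\mu B_tr^2}2\Big\}\ \ge\ -\frac{M^2}\mu .$$

Summing over $t$ and using (11) at $p=p^*_\mu$, we get

$$\mu B_T\,\mathrm{KL}(p_\mu^*\,\|\,p^{T+1})\le\frac{TM^2}\mu-\sum_{t\le T}tZ_t .$$

Now (10) and Pinsker's inequality give the error bound. Step 2 costs $O(N^3)$ by Gaussian elimination, and the other steps cost $O(nN)$. ∎

### D.2 Proof of Theorem 8.2

*(2 ⇒ 1).* Draw the parameter $\alpha$, repeat column $j$ exactly $\alpha_j$ times, and apply Theorem 4.1(a). Output $v_j=\mu\ln\sum_l|z_l|^2$, where the sum runs over the copies of $j$. Then $\nabla\varphi_\mu(v)$ consists of the block sums of a uniform vector, so it is Dirichlet with parameter $\alpha$.

*(1 ⇒ 2).* Take $\mathcal X=\{0,1,\dots,n\}$, with $c(0)=0$ and $c_j(i)=M\mathbf 1[i\ne j]$ for $i\ge1$. For $t\in(0,1)$ and positive $r\in S_n(1)$, let $p=(t,(1-t)r)$. Consider the set

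$$E_M=\{v:\ \max_jv_j-\min_jv_j\le M/2\}.$$

By Lemma 2.1, the output of the map has the law of $v(q)$, $q\sim\mathbb P$, modulo constant vectors. Conditioning on the row counts $k=(k_0,\dots,k_n)$ gives

$$\Pr(v(q)\in E_M)=\sum_{|k|=N-1}b_k^M\,t^{k_0}(1-t)^{N-1-k_0}\prod_{j\ge1}r_j^{k_j},\tag{12}$$

where the coefficients $0\le b_k^M\le(N-1)!$ do not depend on $t$ or $r$. Pass to a sequence $M\to\infty$ along which each $b_k^M$ converges to some $b_k\ge0$.

We now find the limit of the left side. On $E_M$ we have $a_j(v,j)\ge1-ne^{-M/(2\mu)}$. So if $q_j<(1-t)r_j$ for some $j$, then $v(q)\notin E_M$ for all large $M$.

Suppose instead that $q_j>(1-t)r_j$ for all $j$. The convex functions $\varphi_\mu(v)-\langle v,q\rangle$ converge locally uniformly to

$$t\mu\ln\sum_je^{v_j/\mu}-\langle v,\,q-(1-t)r\rangle .$$

This limit is coercive and strictly convex on $\{v_n=0\}$. Hence the minimizers $v(q)$ converge, and they lie in $E_M$ for all large $M$.

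The remaining $q$ form a $\mathbb P$-null set. So the left side of (12) tends to $\mathbb P\big((1-t)r+tS_n(1)\big)$.

The simplex $(1-t)r+tS_n(1)$ contains $r$ and has uniform measure $t^{n-1}$. Divide the limit of (12) by $t^{n-1}$ and let $t\to0$. By Lebesgue's differentiation theorem, for almost every $r$ the quotient tends to the finite density $\rho(r)$ of $\mathbb P$ with respect to the uniform law. Since all $b_k\ge0$, this forces $b_k=0$ whenever $k_0<n-1$, and

$$\rho(r)=\sum_{k:\ k_0=n-1}b_k\prod_{j\ge1}r_j^{k_j}.$$

This is a mixture of Dirichlet densities with parameters $k_j+1$, which sum to $N$. ∎

## E A Check Against Parisi's Formula

Let the costs be i.i.d. exponential with mean one, and order the columns so that $q$ is decreasing. Take $m$ from Fact A.2 and put $S_k=\sum_{l\ge k}m_l$. Define

$$v_1=0,\qquad v_k-v_{k+1}=\frac1k\ln\frac{S_k}{S_{k+1}}\quad(k<N),\qquad v_{N+1}=-\infty.$$

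The variable $\min_j(c_j-v_j)$ has hazard rate $k$ on $[-v_k,-v_{k+1})$. It falls in this interval with probability $m_k$, and the minimizing column is then uniform among the first $k$. So $\nabla\varphi_0(v)=q$, and (3) gives

$$U_0(p,q)=\sum_k\frac{m_k}k-\sum_{k<l}m_l\Big(\frac1k-\frac1l\Big)\ln\frac{S_k}{S_{k+1}} .$$

For $l>k$, the ratio $S_{k+1}/S_k$ is $\mathrm{Beta}(N-k+1,1)$ under the law weighted by $Nm_l$. Hence $\mathbb E[m_l\ln(S_k/S_{k+1})]=\frac1{N(N-k+1)}$, and (6) yields

$$\mathbb EA=\sum_{1\le k\le l\le N}\frac1{l\,(N-k+1)} .$$

The increment of this sum from $N-1$ to $N$ is $2H_N/N-1/N^2-2H_{N-1}/N=1/N^2$. Therefore $\mathbb EA=\sum_{k\le N}k^{-2}$, in agreement with [7, 8].
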